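# Is Local Equivalence Still Easy When the Graphs Must Stay Sparse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphs are locally equivalent if a sequence of local complementations turns one into the other. A sequence of linear length then exists, and Concha-Vega showed that equivalence can be decided in $\mathsf{NC}^2$. Both facts allow arbitrary intermediate graphs. We show that both depend on this freedom. Below, $D$ is a very large absolute constant.

First, we construct locally equivalent $n$-vertex graphs of maximum degree at most $D$ such that every sequence between them visits a graph with $\Omega(n^2)$ edges and performs $\Omega(n^3)$ edge toggles. Both bounds are optimal up to constant factors.

Second, let $\mathcal C$ be any class of bounded VC-dimension that contains all graphs of maximum degree at most $D$. Deciding whether two graphs are joined by a sequence that stays in $\mathcal C$ is $\mathsf{PSPACE}$-hard, and hence unconditionally outside uniform $\mathsf{NC}$. The shortest such sequence can have length $2^{\Omega(n)}$.

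Finally, for every fixed $\delta>0$, approximating within a factor $n^{1-\delta}$ the smallest degree bound that some sequence respects is $\mathsf{PSPACE}$-hard under randomized reductions.

## 1 Introduction

To *locally complement* a graph $G$ at a vertex $v$, one toggles the adjacency of every pair of neighbors of $v$. The result is written $G*v$. Graphs related by a sequence of such steps are *locally equivalent*.

Concha-Vega [4] found a contrast between two problems about this operation. Computing one edge after a given sequence, the Local Complementation Problem ($\mathcal{LCP}$), is $\mathsf P$-complete. Deciding whether some sequence joins two given graphs, the Local Equivalence Problem ($\mathcal{LEP}$), is in $\mathsf{NC}^2$. He also raised the question of how restricting the graph class affects the complexity of $\mathcal{LCP}$. His examples are circle graphs and the class of stars and complete graphs, and both classes are closed under local complementation.

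We ask how far the $\mathsf{NC}^2$ theorem extends to classes that are not closed. Let $\mathcal{LEP}(\mathcal C)$ be the problem of deciding whether two graphs are joined by a sequence that never leaves the class $\mathcal C$. One might hope that two equivalent sparse graphs are always joined through fairly sparse graphs, or at least that such pairs are easy to recognize. Both hopes fail. There is an absolute constant $D$ for which the following hold.

- **A quadratic barrier (Theorem 15).** For every large $n$, there are two locally equivalent $n$-vertex graphs of maximum degree at most $D$ such that every sequence between them visits a graph with $\Omega(n^2)$ edges. Every such sequence also has $\Omega(n)$ steps at vertices of degree $\Omega(n)$.
- **Hardness (Theorem 17).** Suppose that $\mathcal C$ has bounded VC-dimension and contains all graphs of maximum degree at most $D$. Then $\mathcal{LEP}(\mathcal C)$ is $\mathsf{PSPACE}$-hard, and its positive instances can require $2^{\Omega(n)}$ steps. For every fixed $\Delta>D$, this covers maximum degree at most $\Delta$, degeneracy at most $\Delta$, and graphs with no $K_{\Delta,\Delta}$ subgraph.
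- **Inapproximability (Theorem 18).** Fix $\delta>0$. Under randomized reductions, it is $\mathsf{PSPACE}$-hard to distinguish pairs joined through graphs of maximum degree at most $D$ from pairs for which every sequence reaches degree $n^{1-\delta}$.

Thus, inside these classes, local equivalence is inherently sequential without any complexity assumption. Our value of $D$ is close to $10^{62}$, and we have not tried to reduce it.

All three results come from one construction. The graphs of a local equivalence class can be described by a linear system in which each vertex chooses one of three equations. We build such a system from a Boolean formula, using many copies of two small gadgets wired together by expanders. Satisfying assignments give graphs of bounded degree. Conversely, any choice of equations can be decoded into an assignment by majority vote. If that assignment falsifies a clause, then the chosen equations contain an expander code, and the graph is dense.

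### 1.1 Previous work

Bouchet [2] decided local equivalence in time $\mathcal O(n^4)$, and the parallel algorithm of [4] builds on his method. Fon-Der-Flaass [6] showed that equivalent graphs are at most $\max(n+1,10n/9)$ steps apart. An equivalence class has at most $3^n$ members (see [8]). In quantum information, local equivalence corresponds to local Clifford equivalence of graph states [18].

Earlier hardness results about searching an equivalence class concern the graph that is finally reached. Vertex-minor testing [5], minimizing the minimum degree [14] and minimizing a weighted edge count [16] are $\mathsf{NP}$-complete. Sharma et al. [16] also search for sparse representatives by simulated annealing over single local complementations. Some classes contain only dense graphs [14]. We know of no earlier lower bound on the density that must be crossed between two sparse members of one class.

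The closest analogue is the theorem of Lipton, Rose and Tarjan [15] that some sparse graphs have quadratic fill-in under every elimination order. Their model ignores cancellation. Here cancellation cannot be ignored, because the last graph is sparse again.

We borrow the following tools.

- The linear-algebraic description is Bouchet's theory of isotropic systems [1, 3]. Goodenough [8] gives a recent account.
- The hard problem is constraint logic, due to Hearn and Demaine [11]. Hardness and exponential distances for reconfiguring satisfying assignments go back to Gopalan et al. [9].
- The layout of the gadgets is that of the classical reduction from 3-SAT to Vertex Cover [7].
- The unique-neighbor argument is that of Sipser and Spielman [17], and the estimates for random expanders are standard [13].

Polynomial inapproximability factors for other reconfiguration problems were obtained by Hirahara and Ohsaka [12] from probabilistically checkable proofs, which we do not need.

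## 2 Preliminaries

Graphs are simple and labeled, $[m]=\{1,\dots,m\}$, and linear algebra is over $\mathbb F_2$. A sequence $(v_1,\dots,v_k)$ applied to $G$ *visits* the graphs $G*v_1*\dots*v_j$ for $0\le j\le k$. The *degree of a step* is the degree of its vertex when the step is performed. A step of degree $q$ toggles $\binom q2$ pairs.

The *VC-dimension* of a set family is the largest size of a set $S$ such that every subset of $S$ is the intersection of $S$ with a member of the family. The VC-dimension of a graph is that of its family of neighborhoods. We use the following packing bound.

**Theorem 1** (From [10])**.** *Let $\mathcal F$ be a family of subsets of a finite set $W$, with VC-dimension at most $k$, and let $0<\delta\le1$. If any two members differ in at least $\delta|W|$ elements, then $|\mathcal F|\le \mathrm e(k+1)(2\mathrm e/\delta)^k$.*

### 2.1 Isotropic Systems

This material is due to Bouchet [1]. We include proofs in the notation used later.

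Let $V$ be a finite set of vertices. Vectors $y\in\mathbb F_2^V$ are called *words*, and $e_v$ is the unit word at $v$. Suppose that each vertex $v$ carries a linear map $p_v(y)=(x_v(y),z_v(y))\in\mathbb F_2^2$, and that all words $y,y'$ satisfy

$$\sum_{v\in V}\big(x_v(y)z_v(y')+x_v(y')z_v(y)\big)=0.\tag{1}$$

A *frame* $t$ chooses a form $t_v\in\{x_v,z_v,x_v+z_v\}$ at every vertex. We also view $t_v$ as a nonzero form on $\mathbb F_2^2$, and write $k_v$ for the nonzero vector in its kernel.

A frame is a *basis* if its forms are linearly independent as functions of $y$. Each vertex $v$ then has a unique word $y^v$ such that $t_u(y^v)=1$ exactly when $u=v$. For $u\neq v$ we have $p_u(y^v)\in\{0,k_u\}$. Define a graph $G_t$ on $V$ by

$$uv\in E(G_t)\iff p_u(y^v)\ne0\qquad(u\ne v).$$

This relation is symmetric. Indeed, in (1) applied to $y^u$ and $y^v$, only the terms of $u$ and $v$ can be nonzero. The first equals $1$ exactly when $p_u(y^v)\ne0$, and the second exactly when $p_v(y^u)\ne0$.

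**Lemma 2.** *Let $t$ be a basis.*

*(a) For each $v$, exactly one basis $t*v$ differs from $t$ at $v$ and nowhere else. It satisfies $G_{t*v}=G_t*v$.*

*(b) Any basis that differs from $t$ at $q$ vertices can be reached from $t$ in at most $2q$ such steps.*

*Proof.* (a) Replacing $t_v$ by $t'_v$ gives a basis if and only if $t'_v(y^v)=1$. Exactly two nonzero forms take the value $1$ at $p_v(y^v)$, and one of them is $t_v$. The other takes the value $1$ at $k_v$.

Consequently, the new word of $u$ is $y^u+y^v$ if $u$ is a neighbor of $v$, and is $y^u$ otherwise. The neighborhood of $v$ is unchanged. For distinct $u,w\ne v$, the value at $p_w$ of the word of $u$ changes exactly when both are neighbors of $v$.

(b) Let $t'$ be a basis with $t'_v\neq t_v$. If $t'_v(y^v)=1$, then $t*v$ agrees with $t'$ at $v$. Otherwise, since $t'$ is a basis, $t'_u(y^v)=1$ for some $u\ne v$. Then $t'_u\ne t_u$, and $u$ is adjacent to $v$. In $t*u$ the word of $v$ is $y^v+y^u$, on which $t'_v$ equals $1$. So the first case applies to $t*u$. In at most two steps we have removed one disagreement and created none. ∎

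### 2.2 Expanders

Fix the constants

$$\varepsilon=10^{-6},\qquad d=60/\varepsilon^2,\qquad \gamma=(1200\,\mathrm e\,d^2\,2^d)^{-1}.$$

Throughout, $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant.

A *connector* is a family of permutations $\pi_{a,j}$ of $[m]$, for $a\in[30]$ and $j\in[d]$, such that both the family and the family of its inverses have these properties:

- **(C1)** If $Z\subseteq[30]\times[m]$ and $|Z|\le\gamma m$, then $\{\pi_{a,j}(g):(a,g)\in Z,\ j\in[d]\}$ has at least $(d-2)|Z|$ elements.
- **(C2)** If $a\in[30]$ and $S\subseteq[m]$ has $|S|\ge\varepsilon m$, then all but at most $20\varepsilon m$ elements $g$ satisfy $\pi_{a,j}(g)\in S$ for at least $20$ values of $j$.

**Lemma 3.** *Independent uniformly random permutations form a connector with probability at least $2/3$.*

*Proof.* For (C1), fix $Z$ of size $q\le\gamma m$ and reveal its $dq$ images one at a time. Each is uniform on at least $m/2$ values, so it repeats an earlier image with conditional probability at most $2dq/m$. Failure requires at least $2q$ repetitions. The probability that some set of size $q$ fails is therefore at most

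$$\left(\frac{30\mathrm e m}{q}\right)^q2^{dq}\left(\frac{2dq}{m}\right)^{2q}=\left(\frac{120\,\mathrm e\,d^2\,2^dq}{m}\right)^q\le10^{-q}.$$

Summing over $q\ge1$ and over both directions gives at most $2/9$.

For (C2), split $[d]$ into $20$ blocks of size $3/\varepsilon^2$. If $|S|,|S'|\ge\varepsilon m$, a random permutation maps $S'$ entirely outside $S$ with probability at most $(1-\varepsilon)^{\varepsilon m}\le \mathrm e^{-\varepsilon^2m}$. The probability that, for some $a,S,S'$, all permutations of some block do so is at most $600\cdot4^m\mathrm e^{-3m}\le1/9$.

Outside this event, for each $a$, $S$ and block, fewer than $\varepsilon m$ elements have no image in $S$ under that block. The same holds for the inverses. Taking the union over the $20$ blocks gives (C2). ∎

### 2.3 Problems of Interest

#### 2.3.1 The Satisfiability Reconfiguration Problem

A *walk* for a formula is a sequence of satisfying assignments in which each step changes at most one variable. A CNF formula is *normal* if every clause has three literals on distinct variables, and every variable occurs with both signs and in at most $10$ clauses.

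> **Satisfiability Reconfiguration Problem** ($\mathcal{SRP}$)
>
> **Input:** A normal formula $\varphi$ and satisfying assignments $\alpha,\beta$.
>
> **Question:** Is there a walk from $\alpha$ to $\beta$?

We *normalize* formulas with short clauses as follows. While a clause $C$ has fewer than three literals, replace it by $(C\vee w)\wedge(C\vee\neg w)$, with $w$ new. Then, for each original variable $X$, add $(X\vee w\vee\neg w')\wedge(\neg X\vee\neg w\vee w')$, with $w,w'$ new. A walk for the old formula extends to the new one by keeping all new variables true. A walk for the new formula restricts to a walk for the old one.

**Lemma 4** (From [11])**.** *$\mathcal{SRP}$ is $\mathsf{PSPACE}$-hard under logspace reductions.*

*Proof.* An AND/OR constraint graph is a cubic multigraph in which the edge weights at each vertex are $(2,2,2)$ or $(1,1,2)$. A configuration is an orientation that gives every vertex incoming weight at least $2$. By [11, Corollary 6], it is $\mathsf{PSPACE}$-complete to decide whether two configurations are joined by single edge reversals through configurations. The reduction there assembles fixed gadgets along a quantified Boolean formula, and runs in logarithmic space.

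Take one variable for the direction of each non-loop edge. A $(2,2,2)$ vertex gives one clause of size three. A $(1,1,2)$ vertex gives two clauses of size two. A vertex with a loop gives instead at most one clause, of size one. After normalization, each variable occurs in at most $4+4+2$ clauses. ∎

**Lemma 5.** *For every $N\ge1$ there is a positive instance of $\mathcal{SRP}$ with $\mathcal O(N)$ variables and clauses in which every walk from $\alpha$ to $\beta$ has at least $2^N$ steps.*

*Proof.* Take $N$ counters. Counter $j$ has variables $u_{j,1},\dots,u_{j,6}$ and clauses $u_{j,k}\vee\neg u_{j,k+1}$ for $k\le5$, so it stores a value in $\{0,\dots,6\}$ in unary. For $j\ge2$, add

$$\neg u_{j,1}\vee u_{j,2}\vee\neg u_{j-1,1},\qquad \neg u_{j,3}\vee u_{j,4}\vee u_{j-1,6},\qquad \neg u_{j,5}\vee u_{j,6}\vee\neg u_{j-1,1}.$$

Thus the values $1,3,5$ of counter $j$ force the values $0,6,0$ of counter $j-1$. Let $\alpha$ set all counters to $0$, and let $\beta$ set them all to $6$.

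We claim that two assignments with only even values, agreeing above counter $j$, are joined by a walk that moves only counters $1,\dots,j$. Use induction on $j$. To change counter $j$ by two, first bring counter $j-1$ to the required value, if $j\ge 2$, and then make two flips. Once counter $j$ is correct, adjust the lower counters. In particular, a walk joins $\alpha$ to $\beta$.

Whenever counter $j\geq 2$ travels between $0$ and $6$, it meets $1,3,5$ in this order or the reverse. So counter $j-1$ makes two such trips during that time. Every walk from $\alpha$ to $\beta$ therefore has at least $6\cdot2^{N-1}$ steps. Finally, normalize the formula. No variable then occurs in more than seven clauses. ∎

#### 2.3.2 The Local Equivalence Problem Inside a Class

> **Local Equivalence Problem inside $\mathcal C$** ($\mathcal{LEP}(\mathcal C)$)
>
> **Input:** Two graphs $G,H$ on the same vertex set.
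>
> **Question:** Does some sequence of local complementations lead from $G$ to $H$ and visit only graphs of $\mathcal C$?

If $\mathcal C$ is closed under local complementation and contains $G$, this is the question decided in $\mathsf{NC}^2$ in [4].

## 3 Simulating Formulas

This section turns a normal formula into a system satisfying (1). Walks will correspond to sequences through graphs of bounded degree, and falsified clauses to dense graphs.

### 3.1 Formula Gadgets

A *variable gadget* has vertices $1,2$, and a *clause gadget* has vertices $1,2,3$. Each vertex $j$ has an *input* bit $i_j$ and an *output* bit $o_j$. For now these bits are free. On each gadget define the vectors

$$x=o+Ti,\qquad z=Fx+i,$$

where $F$ is the adjacency matrix of the complete graph on the gadget, and

$$T=\begin{pmatrix}1&0\\0&1\end{pmatrix}\ \text{ for a variable gadget},\qquad T=\begin{pmatrix}1&0&0\\0&0&1\\0&1&0\end{pmatrix}\ \text{ for a clause gadget}.$$

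The map $(i,o)\mapsto(x,z)$ is invertible. Since $F$ and $T$ are symmetric, any two vectors $(i,o)$ and $(i',o')$ satisfy

$$x\cdot z'+x'\cdot z=o\cdot i'+o'\cdot i.\tag{2}$$

Suppose that a form $t_j\in\{x_j,z_j,x_j+z_j\}$ is chosen at every vertex of a gadget. A *check* is the sum of a nonempty set of these forms, written in terms of inputs and outputs. The following four choices are called *pure states*.

| Gadget | State | Chosen forms | Checks generated by |
|---|---|---|---|
| variable | vertex $1$ reflects | $x_1,\ x_2+z_2$ | $o_1+i_1,\ o_2$ |
| variable | vertex $2$ reflects | $x_1+z_1,\ x_2$ | $o_1,\ o_2+i_2$ |
| clause | A | $x_1,\ z_2,\ z_3$ | $o_1+i_1,\ o_2,\ o_3$ |
| clause | B | $x_1+z_1,\ x_2,\ x_3$ | $o_1,\ o_2+i_3,\ o_3+i_2$ |

To verify the table, note that a variable gadget has $x_2+z_2=x_1+o_2$ and $x_1+z_1=x_2+o_1$. A clause gadget has $z_2=x_1+o_3$, $z_3=x_1+o_2$ and $x_1+z_1=o_1+x_2+x_3$.

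A sequence of local complementations need not keep the gadgets pure. The next lemma says that no choice of forms lets a gadget ignore all its inputs.

**Lemma 6.** *Fix any choice of forms on a gadget.*

*(a) A variable gadget has a vertex $j$ and a check that contains $i_j$ and does not contain $o_{3-j}$.*

*(b) A clause gadget has a nonempty set $U\subseteq\{1,2,3\}$ with the following property. For each $j\in U$, some check contains $i_j$ and involves only inputs and outputs of vertices in $U$.*

*Proof.* (a) Use the first row that applies.

| Case | Check | $j$ |
|---|---|---|
| $t_1=x_1$ | $t_1=i_1+o_1$ | $1$ |
| $t_2=x_2$ | $t_2=i_2+o_2$ | $2$ |
| $t_1=z_1$ | $t_1=i_1+i_2+o_2$ | $2$ |
| $t_2=z_2$ | $t_2=i_1+i_2+o_1$ | $1$ |
| $t_1=x_1+z_1$ and $t_2=x_2+z_2$ | $t_1+t_2=i_1+i_2$ | $1$ |

(b) Let $U$ be the set of vertices whose input occurs in some check. It is nonempty, because each of

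$$x_1=o_1+i_1,\qquad z_1=o_2+o_3+i_1+i_2+i_3,\qquad x_1+z_1=o_1+o_2+o_3+i_2+i_3$$

contains an input.

Let $L\subseteq\mathbb F_2^6$ be the common kernel of $t_1,t_2,t_3$. For two vectors of $L$, the pairs $(x_j,z_j)$ and $(x'_j,z'_j)$ lie on a common line for every $j$. So both sides of (2) vanish. If $k\notin U$, then $L$ contains the vector whose only nonzero bit is $i_k$. By (2), $o_k$ vanishes on $L$, and hence $o_k$ is itself a check.

Now take any check containing $i_j$. It contains no input outside $U$, and its outputs outside $U$ can be canceled by adding the checks $o_k$. ∎

We say that a variable gadget *rejects* the vertex $j$ given by the table. In a pure state it rejects the reflecting vertex.

### 3.2 Combining Gadgets

Let $\varphi$ be a normal formula. Its variables and clauses are called *sites*. A variable $X$ has two *terminals*, the literals $X$ and $\neg X$, numbered $1$ and $2$. A clause $\ell_1\vee\ell_2\vee\ell_3$ has three terminals of its own, and its $j$-th terminal is *linked* to the literal $\ell_j$. By normality, every terminal has a link, and two sites share at most one link.

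Label a link by $(j,r)\in[3]\times[10]$ if it uses the $j$-th terminal of the $r$-th clause containing its variable. We identify the labels with $[30]$. Links at the same site have distinct labels.

Fix a connector. The vertex set $V$ consists of the pairs $(\tau,g)$, where $\tau$ is a terminal and $g\in[m]$. For each site and each $g$, the vertices $(\tau,g)$ with $\tau$ at that site form one gadget. So every site has $m$ gadgets.

A link with label $a$, between a literal $\ell$ and a clause terminal $\tau$, creates a *wire* between $(\ell,g)$ and $(\tau,\pi_{a,j}(g))$ for all $g\in[m]$ and $j\in[d]$. Parallel wires are counted separately. Each vertex lies on at most $10d$ wires.

Let $R$ be the symmetric matrix that counts wires modulo $2$. A word $y$ determines all outputs and inputs by

$$o=y,\qquad i=Ry.$$

The gadget formulas now define $p_v(y)=(x_v,z_v)$. Summing (2) over all gadgets gives $y\cdot Ry'+y'\cdot Ry=0$, so (1) holds.

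A word *touches* a gadget if $(i,o)\ne0$ there. Equivalently, $p_v(y)\neq0$ for some vertex $v$ of the gadget.

For $Z\subseteq V$ and a site $\omega$, let $Z_\omega$ be the set of vertices of $Z$ whose terminal is linked to a terminal of $\omega$. Exactly $d|Z_\omega|$ wires go from $Z$ to gadgets of $\omega$. Such a wire is *alone* if no other wire from $Z$ ends in the same gadget.

**Lemma 7.** *If $|Z|\le\gamma m$, then at most $4|Z_\omega|$ of these wires are not alone.*

*Proof.* Map each vertex $(\tau,g)\in Z_\omega$ to $(a,g)$, where $a$ labels the link from $\tau$ to $\omega$. This map is injective. By (C1), the wires reach at least $(d-2)|Z_\omega|$ gadgets. Suppose that $n_1$ gadgets receive one wire and $n_2$ receive more. Then $n_1+n_2\ge(d-2)|Z_\omega|$ and $n_1+2n_2\le d|Z_\omega|$. Hence $n_1\ge(d-4)|Z_\omega|$. ∎

In a general isotropic system, different bases can give the same graph [3]. This does not happen here.

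**Lemma 8.** *If $t,t'$ are bases and $G_t=G_{t'}$, then $t=t'$.*

*Proof.* We first show that a nonzero word $y$ that touches only gadgets touched by $e_v$ must equal $e_v$. The word $e_v$ touches its own gadget and at most $10d$ others. All the others lie at sites linked to the terminal of $v$. So the support of $y$ has size at most $3(10d+1)\le\gamma m$.

Let $u$ belong to this support, and let $\omega$ be a site linked to the terminal of $u$. By Lemma 7, $y$ gives a nonzero input to at least $d-4\ge2$ gadgets of $\omega$. Thus $\omega$ is linked to the terminal of $v$. It follows that $u$ and $v$ lie in gadgets of the same kind, variable or clause. Since $e_v$ touches only one gadget of that kind, they lie in the same gadget. Two sites share at most one link, so $u=v$.

Now let $\sigma$ be the linear bijection that sends each word $y^v$ of $t$ to the corresponding word $y'^v$ of $t'$. For each vertex $w$, let $\sigma_w$ be the invertible linear map of $\mathbb F_2^2$ that sends $p_w(y^w)$ to $p_w(y'^w)$ and $k_w$ to $k'_w$. Because the two graphs are equal, $p_w\circ\sigma=\sigma_w\circ p_w$ holds on every $y^v$, and therefore on all words.

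In particular, $\sigma(e_v)$ touches the same gadgets as $e_v$. By the first part, $\sigma$ is the identity. Each $p_w$ is surjective, since $p_w(e_w)=(1,0)$ and $p_w(e_{w'})=(0,1)$ for another vertex $w'$ of the same gadget. So $\sigma_w$ is the identity, $k_w=k'_w$, and $t_w=t'_w$. ∎

### 3.3 Building Sparse Sequences

The results of this subsection hold for arbitrary permutations $\pi_{a,j}$. Put

$$D_0=9(10d+1)^4,\qquad D=64D_0.$$

Consider a frame in which all gadgets are pure. A literal is *silent* if none of its $m$ vertices reflects. The frame is *safe* if the following holds for every gadget of every clause $\ell_1\vee\ell_2\vee\ell_3$:

- if the gadget is in state A, then $\ell_1$ is silent;
- if it is in state B, then $\ell_2$ or $\ell_3$ is silent.

**Lemma 9.** *A safe frame $t$ is a basis, and $G_t$ has maximum degree at most $D_0$.*

*Proof.* By the table of pure states, the checks are generated by the coordinates of $o+Mi$, where $M$ is block diagonal with one block per gadget. The block fixes the reflecting vertex of a variable gadget, fixes vertex $1$ in state A, and exchanges vertices $2$ and $3$ in state B. Its other entries are zero. Hence

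$$(t_v(y))_{v\in V}=Q(I+MR)y$$

for an invertible matrix $Q$ that is also block diagonal.

We claim that $(MR)^4=0$. A nonzero entry would give a route that, four times in succession, follows a wire and then a nonzero entry of $M$. Among the four gadgets reached, three consecutive ones are a variable gadget, a clause gadget and a variable gadget. The route passes through the reflecting vertices of both variable gadgets. If the clause gadget is in state A, then $\ell_1$ is not silent. If it is in state B, then neither $\ell_2$ nor $\ell_3$ is silent. Both cases contradict safety.

Therefore $t$ is a basis, and

$$y^v=\big(I+MR+(MR)^2+(MR)^3\big)Q^{-1}e_v.$$

This word has at most $3(10d+1)^3$ nonzero coordinates. It touches at most $3(10d+1)^4$ gadgets, each with at most three vertices. ∎

For a satisfying assignment $\alpha$, define a frame $t_\alpha$ as follows. In every variable gadget, the vertex of the false literal reflects. The gadgets of a clause are in state A if $\ell_1$ is true, and in state B otherwise. This frame is safe. We write $G_\alpha$ for $G_{t_\alpha}$. By Lemma 2, all the graphs $G_\alpha$ are locally equivalent.

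**Lemma 10.** *If there is a walk from $\alpha$ to $\beta$, then some sequence from $G_\alpha$ to $G_\beta$ visits only graphs of maximum degree at most $D$.*

*Proof.* It suffices to treat assignments that differ in one variable $X$. Every clause has a literal that is true under both, because it contains at most one literal on $X$. Choose one such literal for each clause.

Start from $t_\alpha$ and change one gadget at a time. First put the gadgets of each clause in state A if its chosen literal is $\ell_1$, and in state B otherwise. Next, change the reflecting vertex in each gadget of $X$. Finally, put the clause gadgets in their states under $t_\beta$. Every frame along the way is safe, since the chosen literals remain silent and the clause gadgets rely only on them while $X$ changes.

Consecutive frames differ at no more than three vertices. By Lemma 2(b), they are joined by at most six local complementations. One local complementation at most doubles the maximum degree, so all degrees stay at most $2^6D_0=D$. ∎

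### 3.4 Falsified Clauses Give Dense Graphs

Every frame $t$ defines an assignment, called its *reading*. The variable $X$ is false if at least $m/2$ of its gadgets reject the vertex of the literal $X$, and is true otherwise. Thus every false literal is rejected in at least $m/2$ gadgets. The reading of $t_\alpha$ is $\alpha$.

Fix a basis $t$ whose reading falsifies a clause $\ell_1\vee\ell_2\vee\ell_3$. We select some gadgets and some of their checks, and mark some terminals as *watched* or *speaking*.

At least $m/27$ gadgets of this clause carry the same choice of forms. Select them, with the set $U$ and the checks from Lemma 6(b). Mark the clause terminals in $U$ as both watched and speaking.

For each $j\in U$, at least $m/18$ gadgets of the variable of $\ell_j$ reject $\ell_j$ and carry the same choice of forms. Select them, with the check from Lemma 6(a). Mark $\ell_j$ as speaking. Mark as watched the terminals whose inputs occur in this check, one of which is $\ell_j$.

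Vertices of selected gadgets inherit the marks of their terminals. The selection has three properties.

- **(S1)** It uses at most four sites, with at least $m/27$ gadgets at each.
- **(S2)** The selected checks of a gadget involve only watched inputs and speaking outputs. Every watched input occurs in one of them.
- **(S3)** Every speaking terminal is linked to a watched terminal.

A vertex *feeds* a selected gadget $h$ if it is a speaking vertex of $h$, or if a wire joins it to a watched vertex of $h$. By (S3), the terminal of a feeding vertex is linked to a watched terminal. There are at most $3+3\cdot10=33$ terminals with such a link.

**Lemma 11.** *There is a set $K$ of at least $m/54$ selected gadgets such that every vertex feeding a gadget of $K$ has at least $20$ wires to watched vertices of gadgets in $K$.*

*Proof.* Start with all selected gadgets. While some vertex violates the condition, delete every gadget that it feeds. A round deletes at most $19+1$ gadgets, and no vertex is used twice.

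Let $r=\lfloor660\varepsilon m\rfloor+1$. For large $m$ we have $20r\le m/54$. So during the first $r$ rounds, every site in (S1) retains at least $m/54\ge\varepsilon m$ gadgets.

Suppose that $r$ rounds take place. For each of the at most $33$ terminals above, fix a link to a watched terminal, and apply (C2) to the surviving gadgets at that site. In total, at most $33\cdot20\varepsilon m<r$ vertices of these terminals have fewer than $20$ wires to surviving watched vertices. But the $r$ vertices used so far have no such wires, a contradiction. So the process stops earlier. ∎

Let $P$ be the set of vertices that feed gadgets of $K$, so that $|P|\le33m$. By (S2), the selected checks of these gadgets depend only on the restriction $y|_P$. A word *satisfies* a check if the check vanishes on it. It is *light* if $y|_P$ has at most $\gamma m/2$ nonzero coordinates.

**Lemma 12.** *Let $B\subseteq K$ with $|B|\le\gamma m$. Consider all light words that satisfy the selected checks of every gadget in $K\setminus B$. The union of their supports in $P$ has size at most $|B|/3$.*

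*Proof.* Add these words one at a time, and let $Z$ be the union of their supports in $P$ so far. Assume the bound before the latest word was added. Then $|Z|\le|B|/3+\gamma m/2\le\gamma m$.

By Lemma 11, at least $20|Z|$ wires go from $Z$ to watched vertices of gadgets in $K$. Here wires are counted with their direction. By Lemma 7 and (S1), at most $16|Z|$ of them are not alone. So at least $4|Z|$ gadgets $h\in K$ receive exactly one wire from $Z$, and receive it at a watched vertex.

Take such a gadget $h\notin B$, and let its wire go from $u\in Z$ to $w$. Choose one of the words added so far with $y_u=1$. All wires into watched vertices of $h$ come from $P$. Hence this word has $i_w=1$, and its other watched inputs in $h$ are zero.

By (S2), some selected check of $h$ contains $i_w$. Since that check is satisfied, some speaking output of $h$ equals $1$. The corresponding vertex belongs to $P$, and therefore to $Z$.

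Thus each of these gadgets belongs to $B$ or contains a vertex of $Z$. Gadgets are disjoint, so $4|Z|\le|B|+|Z|$. ∎

**Lemma 13.** *There is an absolute constant $c>0$ such that the following hold whenever the reading of a basis $t$ falsifies a clause.*

*(a) $G_t$ has at least $cm^2$ edges and VC-dimension at least $c\log m$.*

*(b) Every sequence from $G_t$ to a graph of maximum degree at most $D$ has at least $cm$ steps of degree at least $cm$.*

*Proof.* Let $W$ be the union of the gadgets that meet $P$, so that $|W|\le99m$. A word that is not light touches more than $\gamma m/6$ of these gadgets. Hence

$$y\text{ is not light}\ \Longrightarrow\ p_w(y)\ne0\text{ for more than }\gamma m/6\text{ vertices }w\in W.\tag{3}$$

In particular, in any basis, a vertex of degree less than $\gamma m/7$ has a light word.

Each selected check of a gadget $h\in K$ is a sum of forms $t_v$ with $v\in h$. Call $v$ a *key vertex* of $h$ if $t_v$ occurs in one of these sums. The word $y^v$ violates a selected check of $h$ exactly when $v$ is a key vertex of $h$.

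(a) Choose a key vertex $v_h$ in each $h\in K$. For $h\ne h'$, consider $y=y^{v_h}+y^{v_{h'}}$. This word violates a selected check of $h$, so $y|_P\ne0$. It satisfies the selected checks of all gadgets in $K\setminus\{h,h'\}$. By Lemma 12 with $|B|=2$, it is not light.

For $w\notin\{v_h,v_{h'}\}$, we have $p_w(y)\ne0$ exactly when $w$ is adjacent to one of $v_h,v_{h'}$ and not the other. By (3),

$$\big|(N(v_h)\,\triangle\,N(v_{h'}))\cap W\big|\ge\gamma m/6-2\ge\gamma m/7.$$

So all but at most one of the vertices $v_h$ have degree at least $\gamma m/14$. Since $|K|\ge m/54$, there are $\Omega(m^2)$ edges. Theorem 1, applied to the sets $N(v_h)\cap W$ with $\delta=\gamma/693$, gives VC-dimension $\Omega(\log m)$.

(b) Follow the sequence on bases, using Lemma 2(a). Keep $K$, $P$ and the selected checks fixed. A gadget of $K$ *breaks* when one of its key vertices is complemented for the first time. Until then, its selected checks are the same sums of current forms. So the current word of a vertex violates one of them exactly when that vertex is a key vertex of the gadget.

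Let $q=\lfloor\gamma m/2\rfloor$, so that $2q\le|K|$. We first show that at least $q$ gadgets break. Suppose otherwise. Choose $q$ unbroken gadgets and a key vertex in each, and consider the words of these vertices in the final basis. They are light, because $D<\gamma m/7$. Each violates a selected check that the others satisfy, so their restrictions to $P$ are linearly independent. Apply Lemma 12 with $B$ consisting of the broken and the chosen gadgets. It confines these $q$ independent vectors to at most $2q/3$ coordinates, a contradiction.

Let $h_1,\dots,h_q$ be the first gadgets to break, in order. Let $y_j$ be the word of the vertex that breaks $h_j$, taken just before that step. It violates a selected check of $h_j$, and satisfies those of all gadgets in $K\setminus\{h_1,\dots,h_j\}$. This triangular pattern makes the restrictions $y_j|_P$ linearly independent.

By Lemma 12 with $B=\{h_1,\dots,h_q\}$, at most $q/3$ of the words $y_j$ are light. So at least $2q/3$ steps have degree at least $\gamma m/7$. ∎

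The two directions of the simulation can now be combined.

**Theorem 14.** *Let $(\varphi,\alpha,\beta)$ be an instance of $\mathcal{SRP}$, and build $G_\alpha,G_\beta$ from a connector with $m\ge m_0$. These graphs are locally equivalent and have maximum degree at most $D$. Moreover:*

*(a) If a walk joins $\alpha$ to $\beta$, then some sequence from $G_\alpha$ to $G_\beta$ visits only graphs of maximum degree at most $D$.*

*(b) Suppose that no walk with at most $k$ steps joins $\alpha$ to $\beta$. Then every sequence of length at most $k$ from $G_\alpha$ to $G_\beta$ visits a graph with at least $cm^2$ edges and VC-dimension at least $c\log m$. It also has at least $cm$ steps of degree at least $cm$.*

*Proof.* Only (b) remains to be shown. Follow the sequence on bases, starting from $t_\alpha$. By Lemma 8, it ends at $t_\beta$. Each step changes one gadget, and hence at most one variable of the reading. The readings lead from $\alpha$ to $\beta$ but cannot form a walk. So one of them falsifies a clause, and Lemma 13 applies. ∎

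## 4 Lower Bounds for Local Equivalence

We now apply Theorem 14 to three kinds of formulas. To reach an exact number of vertices we add isolated vertices, which remain isolated under every sequence.

### 4.1 A Quadratic Barrier

Take three variables and the six clauses that exclude the six nonconstant assignments. This formula is normal and has $24$ terminals. No walk joins its two satisfying assignments. Theorem 14 with $m=\lfloor n/24\rfloor$ gives the following.

**Theorem 15.** *There is $c_1>0$ such that, for every sufficiently large $n$, there are locally equivalent $n$-vertex graphs $G,H$ of maximum degree at most $D$ with the following property. Every sequence from $G$ to $H$ visits a graph with at least $c_1n^2$ edges, and has at least $c_1n$ steps of degree at least $c_1n$. In particular, it performs $\Omega(n^3)$ edge toggles.*

These bounds are optimal up to constant factors, because $\mathcal O(n)$ steps always suffice. They also bear on the step-by-step algorithm for $\mathcal{LCP}$. It makes a cubic number of toggles on every sequence from $G$ to $H$, although both graphs have only $\mathcal O(n)$ edges.

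### 4.2 Length Versus Density

Next take the formula of Lemma 5. It has $\mathcal O(N)$ terminals, so $n$ vertices allow $N=\Omega(n/m)$ counters. Theorem 14 with $k=2^N-1$ gives a trade-off.

**Theorem 16.** *There is $c_2>0$ such that, whenever $m_0\le m\le c_2n$, there are $n$-vertex graphs $G,H$ with the following properties.*

*(a) Some sequence from $G$ to $H$ visits only graphs of maximum degree at most $D$.*

*(b) Every sequence from $G$ to $H$ of length less than $2^{c_2n/m}$ has a step of degree at least $c_2m$. It also visits a graph with at least $c_2m^2$ edges and VC-dimension at least $c_2\log m$.*

For example, for fixed $0<\delta<1$, a budget of $n^{2-\delta}$ edges can force $2^{\Omega(n^{\delta/2})}$ steps.

### 4.3 $\mathsf{PSPACE}$-hardness of $\mathcal{LEP}(\mathcal C)$

For a class of bounded VC-dimension, a constant value of $m$ is enough.

**Theorem 17.** *Let $\mathcal C$ be a class of bounded VC-dimension that contains all graphs of maximum degree at most $D$.*

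*(a) $\mathcal{LEP}(\mathcal C)$ is $\mathsf{PSPACE}$-hard under logspace reductions, even on locally equivalent inputs of maximum degree at most $D$. It is $\mathsf{PSPACE}$-complete if membership in $\mathcal C$ is decidable in polynomial space.*

*(b) $\mathcal{LEP}(\mathcal C)$ is not in logspace-uniform $\mathsf{NC}$.*

*(c) For every large $n$, some positive $n$-vertex instance requires $2^{\Omega(n)}$ steps inside $\mathcal C$. The implied constant depends on $\mathcal C$.*

*Proof.* Fix $m\ge m_0$ such that $\min(c,c_2)\log m$ exceeds the VC-dimension of every graph in $\mathcal C$. Fix one connector for this $m$. It is a finite object and can be built into the reduction.

(a) By Theorem 14, an instance $(\varphi,\alpha,\beta)$ of $\mathcal{SRP}$ is positive if and only if $(G_\alpha,G_\beta)$ is a positive instance of $\mathcal{LEP}(\mathcal C)$.

The links and their labels can be read from $\varphi$ in logarithmic space. By the formula for $y^v$ in Lemma 9, the neighborhood of a vertex in $G_\alpha$ or $G_\beta$ is found by following a constant number of wires. So the reduction runs in logarithmic space, and hardness follows from Lemma 4.

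For membership in $\mathsf{PSPACE}$, guess the sequence one step at a time, test each graph for membership in $\mathcal C$, and apply Savitch's theorem.

(b) Problems in uniform $\mathsf{NC}$ are decidable in polylogarithmic space. If $\mathcal{LEP}(\mathcal C)$ were one of them, then by (a) all of $\mathsf{PSPACE}$ would be decidable in polylogarithmic space. This contradicts the space hierarchy theorem.

(c) Apply Theorem 16 with the fixed value of $m$. ∎

Part (c) is optimal up to the constant in the exponent, since a shortest sequence visits at most $3^n$ graphs.

### 4.4 Further Observations

For locally equivalent graphs $G,H$, define their *peak degree* as the least $\Delta$ such that some sequence between them visits only graphs of maximum degree at most $\Delta$. Define their *peak size* in the same way, using the number of edges. Letting $m$ grow with the formula shows that neither quantity can be approximated well.

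**Theorem 18.** *For every fixed $0<\delta<1$, there is a randomized polynomial-time map from instances of $\mathcal{SRP}$ to pairs of locally equivalent graphs of maximum degree at most $D$ with the following guarantees, where $n$ is the number of vertices.*

*(a) A positive instance always gives peak degree at most $D$ and peak size at most $Dn/2$.*

*(b) A negative instance gives, with probability at least $2/3$, peak degree greater than $Dn^{1-\delta}$ and peak size greater than $Dn^{2-\delta}$.*

*Hence neither quantity can be approximated within a factor $n^{1-\delta}$ in polynomial time unless $\mathsf{PSPACE}=\mathsf{BPP}$.*

*Proof.* Let the formula have $q$ terminals, so that $n=qm$. Choose $m\ge m_0$, polynomial in $q$, with $cm^\delta>Dq^2$. Then $cm>Dn^{1-\delta}$ and $cm^2>Dn^{2-\delta}$. Build $G_\alpha$ and $G_\beta$ from random permutations.

Local equivalence, the degree bound and (a) follow from Section 3.3, which holds for all permutations. Part (b) follows from Lemma 3 and Theorem 14. ∎

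## 5 Conclusions

The parallel algorithm of [4] and the linear bound on sequence length both rely on passing freely through dense graphs. For some pairs of bounded-degree graphs, such a passage cannot be avoided. For others it can be avoided only by a very long sequence. Inside every class of bounded VC-dimension that contains the graphs of maximum degree at most $D$, deciding whether a sequence exists is $\mathsf{PSPACE}$-hard.

Three questions remain open. The first is the smallest degree bound for which the problem is hard. Our constant is far too large to say anything about subcubic graphs, and Theorem 17 does not cover planar graphs. The second is whether "bounded VC-dimension" can be replaced by "hereditary and not the class of all graphs". This would follow if the barrier could be forced to contain any prescribed induced subgraph. The third is whether Theorem 18 holds under deterministic reductions, for which a polynomial-time construction of connectors would suffice.

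## References

1. A. Bouchet. Graphic presentations of isotropic systems. *Journal of Combinatorial Theory, Series B*, 45:58–76, 1988.
2. A. Bouchet. An efficient algorithm to recognize locally equivalent graphs. *Combinatorica*, 11:315–329, 1991.
3. A. Bouchet. Recognizing locally equivalent graphs. *Discrete Mathematics*, 114:75–86, 1993.
4. P. Concha-Vega. Is graph local complementation inherently sequential? arXiv:2503.24144, 2025, revised version.
5. A. Dahlberg, J. Helsen and S. Wehner. The complexity of the vertex-minor problem. *Information Processing Letters*, 175:106222, 2022.
6. D. G. Fon-Der-Flaass. Distance between locally equivalent graphs (in Russian). *Metody Diskretnogo Analiza*, 48:85–94, 1989.
7. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. K. Goodenough. What are local complementations, really? arXiv:2611.08620, 2026.
9. P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing*, 38:2330–2355, 2009.
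10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.
11. R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theoretical Computer Science*, 343:72–96, 2005. Numbering as in arXiv:cs/0205005.
12. S. Hirahara and N. Ohsaka. Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems. In *STOC*, 2024.
13. S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.
14. J. Javelle, M. Mhalla and S. Perdrix. On the minimum degree up to local complementation: bounds and complexity. In *WG*, 2012. arXiv:1204.4564.
15. R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16:346–358, 1979.
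16. H. Sharma, K. Goodenough, J. Borregaard, F. Rozpędek and J. Helsen. Minimising the number of edges in LC-equivalent graph states. arXiv:2506.00292, 2025.
17. M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.
18. M. Van den Nest, J. Dehaene and B. De Moor. Graphical description of the action of local Clifford transformations on graph states. *Physical Review A*, 69:022316, 2004.
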